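# The Trade-off Between Index Size and Retrieval for Sum Estimation via Black-Box Vector Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel density estimates (KDE), softmax normalizing constants, and the number of vectors in a ball can all be estimated from a few results of a vector similarity search. The best known black-box reductions retrieve on the order of $\epsilon^{-2}$ vectors for relative error $\epsilon$, but the known lower bounds assume that the index holds the original vectors. We study reductions that may index any linear combinations of the $n$ data vectors, add arbitrary offsets to their scores, and call an exact oracle adaptively. With $(n+1)^c$ indexed vectors, constant confidence, and $n\ge C\epsilon^{-4}$ for a constant $C$, we show that $\Theta(1+1/(c\epsilon)^2)$ retrieved vectors are necessary and sufficient for softmax and Gaussian KDE. For counting the answer is $\Theta(1+1/(c\epsilon^2))$, provided also that $\log n\le\epsilon^{-2}$. In both cases we determine the dependence on the failure probability as well. Thus, in this model, no index of polynomial size improves the rate $\epsilon^{-2}$, and larger indexes separate counting from the other two tasks. The lower bounds are worst-case, with no restriction on the dimension or on the range of the scores.

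## 1 Introduction

Vector similarity search returns the largest terms of a sum $F=\sum_{x\in X}f(x,q)$, while many applications need the whole sum. Combining the largest terms with a uniform sample gives relative error $\epsilon$ from $\mathcal O(\sqrt n/\epsilon)$ vectors, where $n=|X|$ (Mussmann et al., 2017; see also Karppa et al., 2022). Mussmann et al. (2026) lowered this to roughly $\epsilon^{-2}\log n$ by searching randomly sampled levels, and applied their estimator to KDE, softmax normalization, and counting. Zharkov et al. (2026) obtained $\mathcal O(\log n+\epsilon^{-2})$ with adaptive searches. For the related task of attention, they proved a nearly matching lower bound for indexes built on subsets of the data. They then bypassed that bound: after one random coordinate is appended to each vector, $\mathcal O(\epsilon^{-2})$ retrieved vectors suffice for the softmax kernel.

Changing the stored vectors therefore removes the dependence on $n$. In this work, we ask whether it can also improve the dependence on $\epsilon$. An index could hold centroids, differences, or random sketches of the data. The score of such a vector depends on every data point, and the oracle maximizes over many of them for the price of one retrieval. The usual argument that one retrieved vector is worth one sample no longer applies.

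Its conclusion is also false. With an index of $(n+1)^c$ vectors, one retrieved vector is worth about $c^2$ samples for softmax and Gaussian KDE, and about $c$ samples for counting. Our main result is that no choice of linear combinations does better.

We write $\delta$ for the failure probability and assume that $n$ is at least a constant times $\epsilon^{-4}\log^2(1/\delta)$. In the black-box model of Section 2, we contribute the following:

- A lower bound of order $1+\log(1/\delta)\big((c\epsilon)^{-1}+(c\epsilon)^{-2}\big)$ for softmax and Gaussian KDE. It holds for adaptive searches with exact real-valued answers and data-dependent indexes.
- A lower bound of order $1+\log(1/\delta)/(c\epsilon^2)$ for counting.
- Estimators that match the first bound, and match the second when $\log n\le\epsilon^{-2}$.

Section 2 defines the model, and Section 3 gives the estimators and the lower bounds. Sections 4 and 5 discuss earlier work and limitations.

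## 2 Setting

For data $x_1,\dots,x_n\in\mathbb R^d$ and a query $q$, we define a vector of *scores* $s\in\mathbb R^n$ for each task.

| Task | Score $s_i$ | Sum $F$, up to a known factor |
|---|---|---|
| Softmax | $\langle x_i,q\rangle/T$ | $\sum_i e^{s_i}$ |
| Gaussian KDE | $-\lVert x_i-q\rVert^2/(2\sigma^2)$ | $\sum_i e^{s_i}$ |
| Counting | $r^2-\lVert x_i-q\rVert^2$ | $\sum_i\mathbf 1[s_i\ge0]$ |

We call the first two *exponential sums*. In each case $s_i=\langle\tilde x_i,\tilde q\rangle$, where $\tilde x_i=(x_i,\lVert x_i\rVert^2,1)$ and $\tilde q$ is determined by $q$. A stored vector $\sum_i a_i\tilde x_i$ thus has score $\langle a,s\rangle$. Appending coordinates to the stored vectors and to $\tilde q$ adds offsets to these scores.

Fix an integer $c\ge1$ and let $S=(n+1)^c$. A *reduction with exponent $c$* is a randomized procedure with two stages.

1. Before the query arrives, it chooses a finite *index* $A\subset\mathbb R^n$.
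2. It then makes adaptive *searches*. A search consists of an integer $k$ and a list of at most $S$ functions $g_j(y)=\langle a_j,y\rangle+b_j$, with $a_j\in A$ and arbitrary $b_j\in\mathbb R$. The oracle returns the positions and exact values of the $k$ largest $g_j(s)$, breaking ties toward earlier positions.

The reduction learns about $s$ only through searches. We assume that it is measurable and that its number of searches has some finite bound. Its *cost* is the expected number of results returned, in the worst case over $s$. It is *$(\epsilon,\delta)$-accurate* if, for every $s$, its output $E$ satisfies $|E-F|\le\epsilon F$ with probability at least $1-\delta$.

The algorithm of Mussmann et al. (2026) has $c=1$, with $A$ the standard basis, zero offsets, and one list per level. The lifted algorithm of Zharkov et al. (2026) uses the same $A$ with random offsets. Evaluating one term of the sum is a search on a list of length one. Our estimators have $|A|\le S$, while our lower bounds allow $A$ to have any finite size. All logarithms are natural unless a base is shown.

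## 3 Method & Analysis

**Theorem 3.1.** *Let $0<\epsilon\le1/16$, $0<\delta\le1/20$, $N=200\log(1/\delta)/\epsilon^2$, and $n\ge N^2$. For exponential sums, the optimal cost of an $(\epsilon,\delta)$-accurate reduction with exponent $c$ is*
$$\Theta\left(1+\frac{\log(1/\delta)}{c\epsilon}+\frac{\log(1/\delta)}{(c\epsilon)^2}\right).$$
*For counting, it is*
$$\Omega\left(1+\frac{\log(1/\delta)}{c\epsilon^2}\right),$$
*and this is tight when $\log n\le\epsilon^{-2}$. All implied constants are absolute.*

For example, fix $\delta=0.05$. Constant cost becomes possible for softmax when $c$ is of order $1/\epsilon$, whereas counting needs $c$ of order at least $1/\epsilon^2$.

The upper bounds are Propositions 3.2 and 3.3. The lower bounds follow from Theorem 3.4.

### 3.1 Indexing sums of vectors

Both estimators store sums of $c$ data vectors. The first combines the powering trick of Stockmeyer (1983) with exponential ranks (Cohen and Kaplan, 2008).

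**Proposition 3.2.** *For exponential sums and $\epsilon,\delta\in(0,1)$, there is an $(\epsilon,\delta)$-accurate reduction that makes one search on a fixed list of $n^c$ functions, with cost at most*
$$k=\left\lceil12\log(2/\delta)\big((c\epsilon)^{-1}+(c\epsilon)^{-2}\big)\right\rceil.$$

*Proof.* For each $I=(i_1,\dots,i_c)\in[n]^c$, draw an independent $\xi_I\sim\mathrm{Exp}(1)$ and list the function $y_{i_1}+\dots+y_{i_c}-\log\xi_I$. Let $u_I=\exp(s_{i_1}+\dots+s_{i_c})$, so that $\sum_Iu_I=F^c$. If $k\ge n^c$, we retrieve everything and compute $F$.

Otherwise, the search reveals the $k$ smallest ratios $\xi_I/u_I$, say $t_1<\dots<t_k$, and their weights $u_1,\dots,u_k$. We output
$$E=\left(\frac{k+D}{t_k}\right)^{1/c},\qquad D=\sum_{l=1}^ku_l(t_k-t_l)\ge0.$$
The ratios are independent exponential variables with rates $u_I$. Set $t_0=0$. By memorylessness,
$$G=\sum_{l=1}^k\Big(F^c-\sum_{l'<l}u_{l'}\Big)(t_l-t_{l-1})=F^ct_k-D$$
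is a sum of $k$ independent $\mathrm{Exp}(1)$ variables. Since $(E/F)^c=(k+D)/(G+D)$ lies between $1$ and $k/G$, we have $|\log(E/F)|\le|\log(G/k)|/c$. For $v>0$, the Chernoff bound gives
$$\Pr(|\log(G/k)|>v)\le e^{-k(e^v-1-v)}+e^{-k(e^{-v}-1+v)}\le2e^{-k\min(v,v^2)/3}.$$
Taking $v=c\epsilon/2\le c\log(1+\epsilon)$ completes the proof. ∎

For counting, we pack $c$ emptiness tests into one search and run a standard group testing estimator.

**Proposition 3.3.** *For counting and $\epsilon,\delta\in(0,1/2)$, there is an $(\epsilon,\delta)$-accurate reduction with exponent $c$, index size $|A|\le S$, and cost $\mathcal O\big(1+(\log n+\epsilon^{-2})\log(1/\delta)/c\big)$.*

*Proof.* Call $R\subseteq[n]$ *positive* if some $i\in R$ has $s_i\ge0$, and *negative* otherwise. Add a dummy element $*$ with $y_*=0$. Given sets $R_1,\dots,R_c$, list the functions $y_{i_1}+\dots+y_{i_c}$ with $i_t\in R_t\cup\{*\}$, in lexicographic order with $*$ last. The top result has $i_t\ne*$ exactly when $R_t$ is positive. One retrieval therefore tests $c$ sets.

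We use two batches of tests. A set *at rate $\lambda$* contains each element independently with probability $1-e^{-\lambda}$, so it is negative with probability $e^{-\lambda F}$.

The first batch tests $[n]$, which detects $F=0$. It also tests $B=\mathcal O(\log(1/\delta))$ sets at each rate $2^{-j}$, for $0\le j\le\lceil\log_2n\rceil+3$. Say that $j$ *passes* if at least half of its sets are negative, and let $\hat j$ be the least $j$ that passes. The probability that some $j$ with $2^j\le F/2$ passes is at most $\sum_{t\ge1}(4e^{-2^t})^{B/2}=e^{-\Omega(B)}$. The $j$ with $8F\le2^j<16F$ fails to pass with probability at most $2^{-B/2}$. Hence, with probability at least $1-\delta/2$, the rate $\lambda=2^{-\hat j}$ satisfies $1/16<\lambda F<2$.

The second batch tests $\mathcal O(\epsilon^{-2}\log(1/\delta))$ fresh sets at rate $\lambda$. By Hoeffding's inequality, with probability at least $1-\delta/2$ this estimates $e^{-\lambda F}$ to within a small constant times $\epsilon$. Inverting gives $F$ to relative error $\epsilon$. ∎

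### 3.2 Lower bound

**Theorem 3.4.** *Let $\epsilon,\delta,N$ be as in Theorem 3.1, let $n\ge2N$, and set*
$$w=\frac{\log\big(S(n+1)^2\big)}{\log(n/N)}.$$
*The cost $K$ of any $(\epsilon,\delta)$-accurate reduction with exponent $c$ satisfies*
$$K\ge\frac{\log(1/\delta)}{768}\left(\frac1{w\epsilon}+\frac1{(w\epsilon)^2}\right)$$
*for exponential sums, and*
$$K\ge\frac{\log(1/\delta)}{258\,w\epsilon^2}$$
*for counting.*

If $n\ge N^2$, then $w\le7c$. Also, an accurate reduction must search with probability at least $1-2\delta$, because no output is correct for both $F=1$ and $F=2$. Together these facts give the lower bounds of Theorem 3.1.

The proof occupies Sections 3.2–3.4, with one lemma proved in Appendix A. We may assume that every search has $k=1$. Indeed, the top $k$ results can be found one at a time by deleting earlier winners from the list.

**Hard instances.** Let $\Gamma\ge\log n$ be large and put $M_i=\Gamma^{n+1-i}$. Draw independent magnitudes $m_i$ uniformly from $[M_i,2M_i]$. For a *pattern* $z\in\{-1,0,1\}^n$, write $z\circ m$ for the score vector with entries $z_im_i$.

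Set $\theta=N/n\le1/2$ and $p=1/(2w)$. Since $w\ge3$, we have $p\le1/6$. In *case* $b\in\{0,1\}$, a set $Z$ contains each $i\in[n]$ independently with probability $\rho_b$, where
$$\rho_0=(1-p)\theta,\qquad\rho_1=(1-4\epsilon)\rho_0.$$
Outside $Z$ we set $z_i=-1$. On $Z$ we set $z_i=0$ for exponential sums and $z_i=1$ for counting. In both tasks, $|Z|\le F\le|Z|+1$.

**An idealized oracle.** An exact score may depend on all coordinates of $s$. We first replace it by its leading term, using Gaussian elimination to keep later answers consistent.

Let $s=z\circ m$. The idealized oracle keeps a list of equations, each solving for one variable, which we call a *pivot*. It answers a search as follows.

1. Substitute the equations, oldest first, into each $g_j$. This gives *reduced functions* $h_j(y)=\langle\alpha_j,y\rangle+\beta_j$ in which no pivot appears.
2. Let $j$ maximize $h_j(s)$, with the usual tie rule. Let $\pi$ be the least $i$ with $\alpha_{ji}z_i\ne0$.
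3. Report $j$ with the value $\beta_j+\alpha_{j\pi}s_\pi$, and record the equation
$$y_\pi=s_\pi-\sum_{i>\pi}\frac{\alpha_{ji}}{\alpha_{j\pi}}y_i.\tag{1}$$

If there is no such $i$, the oracle sets $\pi=\infty$, reports $j$ with the value $\beta_j$, and records nothing.

The *seed* consists of $m$ and the coins of the reduction. It is independent of $Z$. A *transcript* consists of the searches, their answers, and the output.

**Lemma 3.5.** *For all sufficiently large $\Gamma$, there is a set of "good" seeds, of probability at least $1-\delta$, with the following properties.*

*(i) For every pattern $z$ and every measurable set $\mathcal E$ of transcripts, the runs on $z\circ m$ satisfy*
$$\Pr(\text{the seed is good and the idealized transcript is in }\mathcal E)\le\Pr(\text{the true transcript is in }\mathcal E).$$

*(ii) Fix a good seed, and let $h_j,h_{j'}$ come from one search of the idealized run on any pattern. Let $z'$ be any pattern, and suppose $i$ is the least index with $(\alpha_{ji}-\alpha_{j'i})z'_i\ne0$. Then*
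$$\beta_j-\beta_{j'}+(\alpha_{ji}-\alpha_{j'i})z'_im_i$$
*is nonzero and has the same sign as $h_j(z'\circ m)-h_{j'}(z'\circ m)$.*

*The required size of $\Gamma$ depends only on $n$, $c$, $\delta$, the bound on the number of searches, and the distribution of $A$.*

Let $\tilde K$ be the number of searches in the idealized run if the seed is good, and $0$ otherwise. Part (i) gives $\mathbb E[\tilde K]\le K$.

We will reproduce the idealized run with a *simulator* that knows the seed and reads only a few random bits. On a bad seed, the simulator reads nothing and stops. The next lemma shows that it must still gather a certain amount of information.

**Lemma 3.6.** *Let $P_b$ be the distribution of everything the simulator sees in case $b$. Then $\mathrm{KL}(P_0\|P_1)\ge\frac16\log(1/\delta)$.*

*Proof.* Let $\mu_b=\rho_bn$, so that $\mu_b\ge N/2$. By the Chernoff bound, $|Z|$ is within $\epsilon\mu_b/4$ of $\mu_b$ except with probability $2e^{-\epsilon^2\mu_b/48}\le\delta$. On that event, $F$ is within $\epsilon\mu_b/2$ of $\mu_b$. Moreover,
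$$(1+\epsilon)(1+\epsilon/2)\mu_1<(1-2\epsilon)\mu_0<(1-\epsilon)(1-\epsilon/2)\mu_0.$$
Comparing the true output with $(1-2\epsilon)\mu_0$ therefore identifies $b$ with error at most $2\delta$ in each case. By Lemma 3.5(i), the simulator can do so with error at most $3\delta$.

The inequality of Bretagnolle and Huber (1979) states that $P_0(\mathcal E)+P_1(\mathcal E^{\mathsf c})\ge\frac12e^{-\mathrm{KL}(P_0\|P_1)}$ for every event $\mathcal E$. So the divergence is at least $\log(1/(12\delta))$, which is at least $\frac16\log(1/\delta)$ for $\delta\le1/20$. ∎

We write $\mathrm{kl}(u\|v)$ for the divergence between Bernoulli distributions, and use the standard bound $\mathrm{kl}(u\|v)\le(u-v)^2/(v(1-v))$. Suppose the simulator adaptively reads $Q$ distinct bits from an independent family with mean $u$ in case 0 and mean $v$ in case 1. Suppose also that its other inputs are independent of these bits and have the same distribution in both cases. The chain rule and Lemma 3.6 then give
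$$\mathbb E_0[Q]\cdot\mathrm{kl}(u\|v)\ge\tfrac16\log(1/\delta),\tag{2}$$
where $\mathbb E_0$ is the expectation in case 0.

### 3.3 Counting

Here $z\in\{-1,1\}^n$, and the simulator reads entries of $z$.

**Lemma 3.7.** *Fix a good seed and a search of an idealized run. For any nonempty set $J$ of positions in the list, the winner within $J$ is computed by a decision tree on $z$ with at most $|J|$ leaves.*

*Proof.* We use induction on $|J|$. If the vectors $\alpha_j$ for $j\in J$ are all equal, the winner does not depend on $z$. Otherwise, let $i$ be the first coordinate on which they are not all equal, and group $J$ by the value of $\alpha_{ji}$. By Lemma 3.5(ii), members of different groups compare as the numbers $\beta_j+\alpha_{ji}z_im_i$ do, with no ties. The group of the winner is thus determined by $z_i$.

If both signs give the same group, we recurse on that group without reading anything. Otherwise, we read $z_i$ and recurse on one of two disjoint groups. ∎

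Reading $z_\pi$ as well determines the reported value, so a whole search needs at most $2S$ leaves. The simulator runs these trees in turn and never rereads an entry.

For a fixed seed, its final leaf has a prefix-free description with one symbol per search, from an alphabet of size $2S$. In case 0, each entry it reads adds at least $\rho_0\log(1/\rho_0)\ge\rho_0\log(1/\theta)$ to the entropy of that leaf. Averaging over the seed,
$$\mathbb E_0[Q]\,\rho_0\log(1/\theta)\le\mathbb E_0[\tilde K]\log(2S),$$
and hence $\mathbb E_0[Q]\le wK/\rho_0$. Since $\frac34\rho_0\le\rho_1\le\frac12$, we have $\mathrm{kl}(\rho_0\|\rho_1)\le43\epsilon^2\rho_0$. Equation (2) now gives the counting bound of Theorem 3.4.

### 3.4 Exponential sums

Lemma 3.7 has no analogue here. A zero score eliminates no candidate, so one search can look for a tuple lying entirely inside $Z$, as in Proposition 3.2. We instead use a random restriction, in the spirit of the switching lemma (Håstad, 1986).

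Generate $Z$ in two steps. First, draw a set $W$ that contains each element independently with probability $\theta$. Then *mark* each element of $[n]$ independently with probability $p_b$, where
$$p_0=p,\qquad 1-p_1=(1-4\epsilon)(1-p).$$
Let $Z$ be the set of unmarked elements of $W$. It has the required distribution in both cases. The simulator is given $W$ and reads marks.

**Lemma 3.8.** *There is a simulator with $\mathbb E_0[Q]\le2wK$.*

*Proof.* Fix a good seed and consider one search of an idealized run. For $Y\subseteq[n]$, the *answer at $Y$* is the pair $(j,\pi)$ that its reduced functions give for the pattern equal to $0$ on $Y$ and $-1$ elsewhere. Define
$$L_j=\{i:\alpha_{ji}\ne0\},\qquad L_{jj'}=\{i:\alpha_{ji}\ne\alpha_{j'i}\}.$$
Call $i\in L_{jj'}$ *adverse for $(j,j')$* if $\beta_j-\beta_{j'}-(\alpha_{ji}-\alpha_{j'i})m_i<0$.

If $L_{jj'}\subseteq Y$, the comparison of $j$ with $j'$ is settled by $\beta_j$, $\beta_{j'}$ and the tie rule. Otherwise, by Lemma 3.5(ii), $j$ beats $j'$ exactly when the least element of $L_{jj'}\setminus Y$ is not adverse. The pivot of the winner $j$ is $\pi=\min(L_j\setminus Y)$.

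*Critical elements.* Let $(j,\pi)$ be the answer at $Y$. Call $i$ *critical* if either of the following holds:

- $i\in L_j$ and $i<\pi$.
- For some $j'$, the element $i$ is adverse for $(j,j')$ and all smaller elements of $L_{jj'}$ lie in $Y$.

The set $C$ of critical elements has three properties.

(a) $C\subseteq Y$.

(b) Given the search and $(j,\pi)$, whether $i\in C$ depends only on $Y\cap[i-1]$.

(c) If $C\subseteq Y'\subseteq Y$, then the answer at $Y'$ is also $(j,\pi)$.

For (a), a critical element outside $Y$ would either give a smaller pivot or make $j$ lose. Property (b) is immediate from the definition.

For (c), fix $j'$. If $L_{jj'}\subseteq Y'$, the comparison is the same as at $Y$. Otherwise, let $i=\min(L_{jj'}\setminus Y')$. All smaller elements of $L_{jj'}$ lie in $Y$. If $i$ were adverse, it would therefore be critical and lie in $Y'$, a contradiction. So $j$ beats every $j'$ at $Y'$. The pivot is unchanged, because $\pi\notin Y'$ and all smaller elements of $L_j$ are critical.

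*The simulator.* Start with $Y=W$ and proceed in rounds. In each round, compute the answer at $Y$ to the current search, and read the marks of all critical elements not read before.

- If no critical element is marked, accept the answer and move to the next search, keeping the same $Y$.
- Otherwise, delete the least marked critical element from $Y$ and stay with the same search.

We always have $Z\subseteq Y$, and at an acceptance we also have $C\subseteq Z$. By (c), every accepted answer is the answer at $Z$. Together with the seed, it determines the reported value and Equation (1). The simulator thus reproduces the idealized run.

*The number of rounds.* Until the last line of the proof, we work in case 0 with the seed fixed. Let $R$ be the number of rounds. Each round either completes a search or deletes a marked element that has been read. Each newly read element is marked with probability $p$, independently of the past. Therefore
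$$\mathbb E[R]\le\mathbb E[\tilde K]+p\,\mathbb E[Q].\tag{3}$$

*The number of reads.* Let the *record* $\mathcal R$ list, for each round, the pair $(j,\pi)$ and the deleted element, if any. It has one symbol per round, from an alphabet of size at most $S(n+1)^2$. The record so far determines the current search and whether the run has ended. The possible records are thus prefix-free, and
$$H(\mathcal R)\le\mathbb E[R]\log\big(S(n+1)^2\big).\tag{4}$$

The record does not list the elements that were read, but it carries information about each of them. By (b), whether $i$ is ever read is determined by $\mathcal R$ and $W\cap[i-1]$. By (a), an element that is read belongs to $W$. So the conditional probability
$$\gamma_i=\Pr\big(i\in W\mid\mathcal R,\ W\cap[i-1]\big)$$
equals $1$ whenever $i$ is read. Since the elements of $W$ are chosen independently, the chain rule gives
$$H(\mathcal R)\ge I(\mathcal R;W)=\sum_{i=1}^n\mathbb E\big[\mathrm{kl}(\gamma_i\|\theta)\big]\ge\mathbb E[Q]\log(1/\theta).\tag{5}$$

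Combining (3), (4) and (5) with $p=1/(2w)$,
$$\mathbb E[Q]\le w\,\mathbb E[R]\le w\,\mathbb E[\tilde K]+\tfrac12\mathbb E[Q].$$
As $Q\le n$, we may rearrange this to $\mathbb E[Q]\le2w\,\mathbb E[\tilde K]$. Averaging over the seed proves the lemma. ∎

Finally, $3\epsilon\le p_1-p\le4\epsilon$ and $p_1\le1/2$, so $\mathrm{kl}(p\|p_1)\le32\epsilon^2/(p+3\epsilon)$. Equation (2) and Lemma 3.8 yield
$$K\ge\frac{(p+3\epsilon)\log(1/\delta)}{384\,w\epsilon^2}\ge\frac{\log(1/\delta)}{768}\left(\frac1{(w\epsilon)^2}+\frac1{w\epsilon}\right).$$
This completes the proof of Theorem 3.4. ∎

### 3.5 Realizing the instances with vectors

The lower bounds hold on one fixed dataset, even if the reduction knows the data and $\lVert q\rVert$. Let $x_1,\dots,x_n$ be the first $n$ standard basis vectors of $\mathbb R^{n+1}$. The proof uses accuracy and cost only on the vectors $s=z\circ m$. These have norm at most some $\Lambda$, which by Lemma 3.5 can be fixed without reference to how the searches are chosen. Let
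$$q_s=\Big(s,\sqrt{\Lambda^2-\lVert s\rVert^2}\Big).$$

- For softmax with $T=1$, the query $q_s$ has scores $s_i$.
- For KDE with $\sigma=1$, the query $q_s$ has scores $s_i-(\Lambda^2+1)/2$.
- For counting with $r=\sqrt2$, the query $q_s/\Lambda$ has scores $2s_i/\Lambda$.

Within each task, all queries have the same norm. A known shift or positive rescaling of the scores can be absorbed into the offsets without changing $A$. The shift multiplies an exponential sum by a known factor, and the rescaling preserves the count. Theorem 3.4 therefore applies to each of the three tasks, including when the index is built from the data.

## 4 Related Work

**Reductions to vector search.** The three tasks come from Mussmann et al. (2026), whose Theorem 3.2 gives error $\mathcal O(\sqrt{\log(1/\delta)/k})$ from $k$ results per level. Theorem 3.1 shows that, for fixed $c$ and large $n$, this square-root rate cannot be improved even as a function of the total number of results.

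The closest lower bound is that of Zharkov et al. (2026), who prove $\Omega(\min\{n,\log n/\log\log n+\epsilon^{-2}\})$ for attention when indexes are subsets of the original vectors. As they point out, it does not cover their lifted algorithm. Our bound with $c=1$ shows that the lifted algorithm is optimal up to constants for the normalizing constant when $n$ is large. Proposition 3.2 improves on its cost as $c$ grows.

**Sums from maxima.** Estimating a partition function from randomly perturbed maxima is a known technique (Hazan and Jaakkola, 2012), which Mussmann and Ermon (2016) implemented with inner product search. Raising a count to a power to sharpen an approximation goes back to Stockmeyer (1983). Counting from emptiness tests appears in range searching (Aronov and Har-Peled, 2008) and group testing (Damaschke and Sheikh Muhammad, 2010). Our estimators are short combinations of these ideas, and their role is to show that the lower bounds are tight.

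**Oracle lower bounds.** Ron and Tsur (2014) prove lower bounds for estimating a set size from subset queries. Ding et al. (2019) do so for estimating a sum from quantile queries. Neither oracle maximizes over linear combinations of the unknown scores. The restriction and repeated testing in Lemma 3.8 are modeled on Håstad (1986), and its entropy count plays the role of the encoding argument of Razborov (1995). Those arguments use a bound on the number of variables in each term, whereas our functions may involve all $n$ variables.

## 5 Discussion

**Limitations of the model.** We count retrieved vectors and not running time. An index of $n^c$ vectors is rarely practical for $c\ge2$, and our estimators assume exact search. The lower bounds do not cover nonlinear feature maps, or procedures that inspect the coordinates of $q$. Some restriction of the latter kind is necessary, since a procedure with $X$, $q$ and unlimited time needs no search. For counting with $\log n>\epsilon^{-2}$, our bounds differ by an additive $\mathcal O(\log n\log(1/\delta)/c)$.

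**Opportunity for bounded scores and low dimension.** The hard instances have dimension $n+1$, and the magnitudes of their scores span a range at least exponential in $n$. They rule out better guarantees that hold for all scores, which is the kind of guarantee given by the reductions above. They leave room for reductions that exploit low dimension or bounded scores. We do not know whether the trade-off for exponential sums remains optimal when every $|s_i|$ is $\mathcal O(\log n)$.

## A Proof of Lemma 3.5

We show that the idealized run on $s$ is the true run on a nearby vector $s'$, and that the map $s\mapsto s'$ preserves volume. Assume $\Gamma\ge2$ and put $\eta=\Gamma^{-1/2}$.

### A.1 Good seeds

Each reduced vector $\alpha_j$ is obtained from a vector of $A$ by at most $n$ elimination steps. These steps are determined by a sequence of pivots and vectors of $A$. So all possible $\alpha_j$ lie in a finite set that depends only on $A$. Let $\kappa\ge1$ be the least number such that every nonzero entry of these vectors, and of their pairwise differences, has absolute value in $[1/\kappa,\kappa]$.

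Call the seed *good* if the following three conditions hold.

1. $6\kappa^2\le\sqrt\Gamma$.
2. Each $m_i$ is more than $\eta M_i$ away from both ends of $[M_i,2M_i]$.
3. For every pattern, every search of its idealized run, every difference $h_j-h_{j'}=\langle\alpha,\cdot\rangle+\beta$, and every $i$ with $\alpha_i\ne0$,
$$\big|\,|\beta|-|\alpha_i|m_i\,\big|>2\eta|\alpha_i|M_i.$$

Since $\kappa$ is a finite random variable, condition 1 fails with probability tending to $0$ as $\Gamma\to\infty$. Condition 2 fails with probability at most $2n\eta$.

For condition 3, call the sequence of pairs $(j,\pi)$ in a run its *path*. Fix the coins, a pattern, and a candidate path up to some search. Feeding this path to the reduction determines the reduced functions of that search from the scores of the earlier pivots alone. An index $i$ with $\alpha_i\ne0$ is not an earlier pivot, so $m_i$ is independent of those scores. For each $j,j',i$, the inequality therefore fails with probability at most $4\eta$.

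The number of patterns, paths and triples $(j,j',i)$ is finite and does not depend on $\Gamma$. By a union bound, the seed is good with probability at least $1-\delta$ once $\Gamma$ is large. The threshold depends only on the quantities listed in the lemma.

### A.2 Comparisons

Fix a good seed. Let $\alpha$ be a reduced vector or a difference of two, and suppose $\alpha_i\ne0$. If $|y_l|\le3M_l$ for all $l>i$, then condition 1 gives
$$\Big|\sum_{l>i}\alpha_ly_l\Big|\le\frac{6\kappa M_i}{\Gamma}\le\eta|\alpha_i|M_i.\tag{6}$$

Say that $y$ is *close to* $z'\circ m$ if $y_l=0$ whenever $z'_l=0$, and $|y_l-z'_lm_l|\le\eta M_l$ for all other $l$. Take such a $y$, write $h_j-h_{j'}=\langle\alpha,\cdot\rangle+\beta$, and let $i$ be the least index with $\alpha_iz'_i\ne0$. By (6),
$$\big|h_j(y)-h_{j'}(y)-(\beta+\alpha_iz'_im_i)\big|\le2\eta|\alpha_i|M_i.$$
By condition 3, the right side is less than $|\beta+\alpha_iz'_im_i|$. Taking $y=z'\circ m$ proves part (ii).

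If no such $i$ exists, the difference equals $\beta$ for every close $y$. Thus all vectors close to $z'\circ m$ order the reduced functions in the same way, including ties.

### A.3 The idealized run is a true run

Fix a pattern $z$ and let $s=z\circ m$. Define $s'$ to agree with $s$ outside the pivots of the run and to satisfy all recorded equations (1). Each equation expresses its pivot through variables of larger index, so $s'$ is uniquely defined. Downward induction on the index, using (6), gives $|s'_i-s_i|\le\eta M_i$. An index with $z_i=0$ is never a pivot, so $s'$ is close to $s$.

We claim that the true run on $s'$ equals the idealized run on $s$. Suppose they agree before some search, so that the reduction submits the same list in both. Since $s'$ satisfies the recorded equations, $g_j(s')=h_j(s')$ for all $j$. By Section A.2, both runs have the same winner $j$. If $\pi<\infty$, Equation (1) gives
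$$h_j(s')=\beta_j+\alpha_{j\pi}s'_\pi+\sum_{i>\pi}\alpha_{ji}s'_i=\beta_j+\alpha_{j\pi}s_\pi.$$
If $\pi=\infty$, then $h_j(s')=\beta_j$. The reported values agree in both cases, which proves the claim.

### A.4 Volume

Fix $z$ and coins that satisfy condition 1. The vector $s$ is uniform on a box $\mathcal B$ in the coordinates with $z_i\ne0$. Let $\mathcal G\subseteq\mathcal B$ be the set of vectors $z\circ m$ that arise from good seeds. The idealized run on $z$ depends on $m$ only through $s$, so the map $\Phi:s\mapsto s'$ is well defined on $\mathcal G$. By condition 2, it takes values in $\mathcal B$.

The map $\Phi$ is injective. Indeed, $s'$ determines the transcript. From the transcript and $z$ we recover, search by search, the reduced functions, the pivot $\pi$, and $s_\pi$. The other coordinates of $s$ agree with those of $s'$.

Now restrict to the part of $\mathcal G$ with a given path, and list its pivots $\pi_1,\dots,\pi_r$ in the order they were created. We can compute $\Phi$ by applying (1) to the coordinates $\pi_r,\pi_{r-1},\dots,\pi_1$, in that order. The coefficients used at $\pi_t$ depend only on the coordinates $\pi_1,\dots,\pi_{t-1}$, which have not yet changed. The variables they multiply already have their final values.

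Each step thus adds to one coordinate a measurable function of the others, where we take the function to be zero if the path is not valid. By Fubini's theorem, each step is a volume-preserving bijection. There are finitely many paths and $\Phi$ is injective, so $\Phi$ preserves volume on all of $\mathcal G$.

By Section A.3, $\Phi$ maps the points of $\mathcal G$ whose idealized transcript lies in $\mathcal E$ to points of $\mathcal B$ whose true transcript lies in $\mathcal E$. Comparing volumes and averaging over the coins proves part (i). ∎
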